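# Optimal memory for online smoothing in strongly mixing hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PaRIS algorithm of Olsson and Westerborn smooths additive functionals online, with variance of order $t/N$ at time $t$, and stores $N$ particles. We determine how far this memory can be reduced. We take the worst case over strongly mixing hidden Markov models and over additive functionals whose bounded terms depend either on two consecutive states or on a state and its own observation. Suppose that a smoother carries $B$ bits between time steps, may reread the previous $\Delta$ observations, and has a free read-only random tape. For fixed $\Delta$, large $B$ and $\Delta+1\le t\le B^{\Delta+2}$, the smallest achievable mean squared error is of order $t/B^{\Delta+2}$. In particular, if no past observation is kept and $1\le t\le N$, order $\sqrt N$ bits are necessary and sufficient for error $t/N$. The lower bound allows unlimited computation and concerns the score of a time-homogeneous, well-specified model whose size grows with $B$. The upper bound is attained by a new particle method with $O(N)$ operations per step. If $\Delta=0$ and a term may also couple a state with the next observation, order $N$ bits are necessary.

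## 1. Introduction

Consider a hidden Markov model (HMM) with states $X_s$ and observations $Y_s$. Likelihood inference in such a model rests on smoothed expectations $F_t=\mathbb E[h_t(X_{0:t})\mid Y_{0:t}=y_{0:t}]$ of additive functionals

$$h_t(x_{0:t})=\sum_{s=1}^t u(x_{s-1},x_s)+\sum_{s=0}^t v(x_s,y_s).\tag{1.1}$$

Apart from the contribution of the initial law, both the score and the intermediate quantity of the EM algorithm have this form.

The PaRIS algorithm [14] estimates $F_t$ recursively. Under strong mixing it takes $O(N)$ expected operations per step and has asymptotic variance $O(t/N)$. Between steps it keeps $N$ particles, each with a weight and a statistic. Its authors count minimal memory among its main advantages, and indeed the number of stored items does not grow with $t$.

We ask how the memory must grow with the *accuracy*. For functionals (1.1) with bounded terms and horizons $t\le N$, the worst-case answer under strong mixing is $\sqrt N$. If the previous $\Delta$ observations remain available and $t>\Delta$, it is $N^{1/(\Delta+2)}$.

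### 1.1. Previous work

The forward-only smoother of Del Moral, Doucet and Singh [3] stores $N$ particles and costs $O(N^2)$ per step. PaRIS made the cost linear. AdaSmooth [13] reduced the amount of backward sampling, and Dau and Chopin [2] obtained non-asymptotic stability bounds and variants with deterministic linear cost. All these methods store order $N$ particles for a variance bound of order $t/N$. Jacob, Murray and Rubenthaler [7] bound the memory occupied by a particle genealogy. Memory requirements for prediction in finite-state HMMs are studied in [5, 18]. We know of no earlier result that determines the memory needed for additive smoothing over the strongly mixing class.

Fewer points suffice when integrands lie in a suitable reproducing kernel Hilbert space, as in sequential kernel herding [10] and kernel thinning [4]. We assume only bounds on the model densities.

The closest work is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson [6]. In their problem, two parties hold distributions $p$ and $p'$ and estimate $(p\otimes p')f$ within $\delta$, for a known bounded $f$. Their debiasing protocol reduces the dependence of the communication on $\delta$ from $\delta^{-2}$ to $\delta^{-1}$, up to logarithms. They show that this is optimal in general, and that one-way protocols can require $\delta^{-2}$. These are two-party counterparts of our memory sizes $\sqrt N$ and $N$, and for $\Delta=0$ our algorithm uses the same second-order cancellation.

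Smoothing raises further difficulties. The compression has to be repeated indefinitely, on its own output, inside a nonlinear recursion. The lower bound has to grow with time. We deal with both, and obtain the sharp exponent for every $\Delta$ without logarithmic loss.

### 1.2. Our approach

Replacing a measure by $M$ random atoms causes an error of order $M^{-1/2}$. After one step of a kernel with bounded density, this error is a *function* of pointwise size $M^{-1/2}$. Representing that function by $M$ further atoms leaves an error of order $M^{-1}$. Each past observation that can be reread permits one more such correction, so the final variance is of order $M^{-(\Delta+2)}$. Rounding errors can be corrected in the same way, which leaves a bounded number of bits per atom.

Several ingredients are borrowed. Particles drawn independently of the past appear in [11]. Carrying a compression error forward is known as error feedback [17], and cancellations of arbitrary order are familiar from higher-order influence functions [16]. Our rounding is adapted from [1], and our restarts are a block version of fixed-lag smoothing [8, 15].

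For the lower bound we use a model with $n$ states whose transition matrix has all its nontrivial singular values of order $n^{-1/2}$. Its score contains bilinear interactions between observations $\Delta+1$ steps apart, each with variance of order $n^{-(\Delta+2)}$. A smoother never sees two such observations together. The rectangle property of communication protocols [9] and Marton's inequality [12] show that a constant fraction of the variance of every interaction remains unless the memory has order $n$ bits.

### 1.3. Outline

Section 2 defines the models and the smoothers. Section 3.1 describes the algorithm, and Section 3.2 states the results. Section 4 concludes. The proofs are in Appendix A, and three technical lemmas are in Appendix B.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the constant function or vector. The constants $c,C,n_0,M_0,B_0$ are positive, may change between occurrences, and depend only on $\Delta$ and on the mixing constant $\varepsilon$ below.

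We carry a weight and its statistic together as a *dual number* $a+\iota b$, where $a,b\in\mathbb R$ and $\iota^2=0$. Dual numbers form a commutative ring, and $a+\iota b$ is invertible if $a\ne0$. The modulus $|a+\iota b|=(a^2+b^2)^{1/2}$ satisfies $|zz'|\le2|z||z'|$.

Let $\mu$ be a probability measure on the state space $\mathsf X$. For a measure $\sigma$ and a function $K$ on $\mathsf X^2$, we write $\sigma K$ both for the function $\int\sigma(dx)K(x,\cdot)$ and for the measure with this $\mu$-density. Kernels are composed by integration against $\mu$.

### 2.2. Hidden Markov models

The state chain has initial density $\chi$ and transition density $q$ with respect to $\mu$. The emission density is $g(x,y)$, and $g_s=g(\cdot,y_s)$. The smoothing distribution $\phi_{0:t|t}$ has density

$$Z_t^{-1}\chi(x_0)g_0(x_0)\prod_{s=1}^tq(x_{s-1},x_s)g_s(x_s),$$

where $Z_t$ is the likelihood. Thus $F_t=\phi_{0:t|t}h_t$. Fix $\varepsilon\in(0,1/2]$.

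**Assumption 1.**

1. The functions $q$ and $\chi$ take values in $[\varepsilon,1/\varepsilon]$.
2. For every $y$, we have $g(\cdot,y)\le1/\varepsilon$ and $\int g(x,y)\mu(dx)\ge\varepsilon$.
3. The functional has the form (1.1), with $|u|\le1$ and $|v|\le1$.

Up to normalization, the first two items are the strong mixing assumption of [14], together with bounds on the initial density.

### 2.3. Online smoothers with limited memory

A *$(B,\Delta)$-smoother* consists of a random element $W$, independent of the HMM, and measurable maps $\Phi_s,\Psi_s$. It starts from a fixed $m_{-1}$ and computes

$$m_s=\Phi_s(m_{s-1},y_{(s-\Delta)\vee0:s},W)\in\{0,1\}^B,\qquad \hat F_s=\Psi_s(m_{s-1},y_{(s-\Delta)\vee0:s},W).$$

The maps may depend arbitrarily on the model and the functional. We do not charge for computation within a step, for the random tape $W$, or for the buffer of $\Delta$ past observations. When $\Delta=0$, all information about past data has to pass through the $B$ bits.

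The minimax risk is

$$\mathcal R(t,B,\Delta)=\sup\ \inf\ \sup_{y_{0:t}}\ \mathbb E(\hat F_t-F_t)^2.$$

The outer supremum is over models and functionals satisfying Assumption 1, and the infimum is over $(B,\Delta)$-smoothers.

## 3. Main results

### 3.1. The error-feedback smoother

Fix an integer $M$ and put

$$k=\Delta+2,\qquad N=M^k.$$

We first describe a recursion that is run for at most $M$ steps, and then extend it to all horizons. The recursion allows terms $u_s\in\{u,0\}$ and $v_s\in\{v(\cdot,y_s),0\}$, so that part of the functional can be switched off.

**Kernels.** Define

$$Q_s=q\,(1+\iota u_s)\quad(s\ge1),\qquad Q_0(x,x')=\chi(x'),\qquad G_s=g_s(1+\iota v_s)\quad(s\ge0),$$

and let $Q_s\equiv G_s\equiv1$ for $s<0$. Put $K_s(x,x')=Q_s(x,x')G_s(x')$ and $K_{j,l}=K_{j+1}\cdots K_l$, with $K_{j,j}$ the identity. For any probability measure $\sigma$ and any $j<0\le l$,

$$\zeta_l:=\sigma K_{j,l}\mathbf 1=Z_l(1+\iota F_l).\tag{3.1}$$

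It therefore suffices to estimate $\zeta_l$. We set $\zeta_l=1$ for $l<0$.

**Clouds and layers.** A *cloud* is a list $(\xi^m,\omega^m)_{m=1}^M$ of states and dual weights. It represents the measure $M^{-1}\sum_m\omega^m\delta_{\xi^m}$ and has squared norm $M^{-1}\sum_m|\omega^m|^2$. A *layer* $\sigma$ is a list of at most $k$ clouds. Its measure and its squared norm $\|\sigma\|^2$ are the sums of those of its clouds.

We estimate quantities such as $\sigma K_{l,j}(z)$ and $\sigma K_{l,j}\mathbf 1$ by averaging independent *replicates*. To form one replicate, choose a uniform atom from each cloud and draw the remaining integration variables from $\mu$. Multiply the atom's weight by the kernels along the resulting path, and sum over the clouds. This is unbiased, and its cost depends only on $k$ when $j-l\le k$.

**Rounding.** For $z\in\mathbb R^M$, let $|z|_M=|z|/\sqrt M$. Let $\eta$ be the smallest integer power of two that is at least $\max(|z|_M,2^{-M^2})$. The vector $[z]$ is obtained by rounding the coordinates of $z$ to adjacent multiples of $\eta$, randomly, independently and without bias.

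To round a cloud with weight vector $\omega=a+\iota b$, choose an integer $\theta\in[-2M-1,2M+1]$ that minimizes $|b-\theta a|_M$. Then replace $\omega$ by

$$\hat\omega=[a]+\iota\big([b-\theta a]+\theta[a]\big).\tag{3.2}$$

**The recursion.** Step $s$ receives layers $\sigma_{s-k+1},\dots,\sigma_s$. At step $0$, the first layer is a single cloud with unit weights and arbitrary fixed locations, and the others are empty. Within step $s$, write $K_j^*=K_j$ for $j\le s$ and $K^*_{s+1}=Q_{s+1}$.

**Algorithm 1** (step $s$).

1. Multiply each weight of $\sigma_s$ by the value of $G_s$ at its location. Let $\sigma_{s+1}$ and $\sigma'_{s-k+1}$ be empty.
2. Output $\hat\zeta_s$, the average of $N$ replicates of $\sum_{j=s-k+1}^s\sigma_jK_{j,s}\mathbf 1$.
3. For $j=s-k+2,\dots,s+1$, in this order, consider the function
$$\lambda_j=\sum_{l=s-k+1}^{j-1}(\sigma_l-\sigma_l')K_{l,j-1}K_j^*.$$
   - Draw $\xi^1,\dots,\xi^M$ independently from $\mu$.
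   - Let $\omega^m$ be the average of $M^{k-1}$ fresh replicates of $\lambda_j(\xi^m)$.
   - Let $\sigma_j'$ consist of rounded versions of this new cloud and of the clouds of $\sigma_j$.
4. Pass $\sigma'_{s-k+2},\dots,\sigma'_{s+1}$ to the next step.

Only $y_{(s-\Delta)\vee0:s}$ is used. A layer gains one cloud in each of at most $k$ steps, so it never has more than $k$ clouds. The locations do not depend on the data and can be read from the tape. Hence only the rounded weights have to be stored.

**All horizons.** Let $\ell=\lceil\sqrt M\rceil$, and divide time into blocks $I_p=\{p\ell,\dots,(p+1)\ell-1\}$. For block $p$, make three independent runs of Algorithm 1 on the observations from time $a_p=\max\{0,(p-1)\ell\}$ to time $b_p=(p+2)\ell-1$. These runs start from $\chi$ and retain only the terms with $s\in I_p$.

At any given time, run $i$ outputs some $a+\iota b$. Let $\rho_i$ be the projection of $b/a$ onto $[-2\ell-1,2\ell+1]$, or $0$ if $a\le0$. Let $\bar\rho$ be the median of $\rho_1,\rho_2,\rho_3$. The *block estimate* is the projection of $\rho_1$ onto $[\bar\rho-1,\bar\rho+1]$, rounded to the nearest multiple of $1/N$. At time $b_p$ it is added to an accumulator and the three runs are discarded.

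The *error-feedback smoother* returns as $\hat F_t$ the sum of the current or final estimates of the blocks with $p\ell\le t$. At most nine runs are active at once.

### 3.2. Theoretical results

#### 3.2.1. A lower bound for all smoothers

Let $n$ be an odd prime, let $\mathsf X=\mathbb Z/n\mathbb Z$ with $\mu$ uniform, and let $H(x,x')$ be the Legendre symbol of $x'-x$. Observations lie in $\{-1,1\}^{\mathsf X}$, which carries the uniform reference measure. Define

$$\chi\equiv1,\qquad q=1+\tfrac12H,\qquad g(x,y)=1+\tfrac12y(x),\qquad u=\frac{H}{2+H},\qquad v=0.\tag{3.3}$$

An observation is thus an image of $n$ independent binary pixels, in which the pixel at the current state is biased. Assumption 1 holds with $\varepsilon=1/2$. In the family $q=1+\alpha H$, the quantity $F_t$ is the score for $\log\alpha$ at $\alpha=1/2$.

**Theorem 1.** *Fix $\Delta\ge0$. Let $n\ge n_0$ be prime, and let the observations be generated by model (3.3). Then every $(B,\Delta)$-smoother with $B\le n/2048$ satisfies*

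$$\mathbb E(\hat F_t-F_t)^2\ge c\,\frac{t}{n^{\Delta+2}}\qquad\text{for all }t\ge\Delta+1.$$

#### 3.2.2. The matching upper bound

By an *operation* we mean a real arithmetic operation, comparison or rounding, a draw from $\mu$ or from a uniform law, or an evaluation of $\chi,q,g,u$ or $v$.

**Theorem 2.** *Let Assumption 1 hold, and let $M\ge M_0$ and $N=M^{\Delta+2}$. For every observation sequence and every $t\ge1$, the error-feedback smoother satisfies*

$$\mathbb E(\hat F_t-F_t)^2\le C\Big(\frac tN+\frac{t^2}{N^2}\Big).$$

*Up to time $t$ it is a $(B,\Delta)$-smoother with $B\le C\{M+\log(t+1)\}$. Each step takes at most $CN$ operations and a workspace of at most $CM$ states and real numbers.*

If no tape is available, the algorithm can store its $O(M)$ locations instead, as a particle filter does.

**Corollary 3.** *For $B\ge B_0$ and $\Delta+1\le t\le B^{\Delta+2}$,*

$$c\,\frac{t}{B^{\Delta+2}}\le\mathcal R(t,B,\Delta)\le C\,\frac t{B^{\Delta+2}}.$$

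For the lower bound, apply Theorem 1 with a prime $n\in[2048B,4096B]$, which exists by Bertrand's postulate. For the upper bound, apply Theorem 2 with $M=\lfloor cB\rfloor$ for a small constant $c$.

#### 3.2.3. Terms that are revealed late

PaRIS also accepts terms that depend jointly on $x_{s-1}$ and $y_s$, since it needs them only after $y_s$ has arrived. For this larger class, storage of order $N$ cannot be avoided.

**Theorem 4.** *Let $n\ge n_0$ be prime. In model (3.3), replace $q$ by $1$ and the functional by $h_t=\sum_{s=1}^ty_s(x_{s-1})$. If the observations are generated by this model, then every $(B,0)$-smoother with $B\le n/2048$ satisfies*

$$\mathbb E(\hat F_t-F_t)^2\ge\frac{t}{1152\,n}\qquad\text{for all }t\ge1.$$

Worst-case error $t/N$ therefore requires order $N$ bits for such terms when $\Delta=0$. PaRIS stores $N$ states and $2N$ numbers, so here its memory can be improved only by a factor of the order of the word length.

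## 4. Conclusions

For strongly mixing models and functionals (1.1) with bounded terms, error of order $t/N$ at linear cost can be obtained with order $\sqrt N$ stored particles for $t\le N$. In the worst case, no method reaches that error with a smaller order of bits. Each additional buffered observation raises the optimal power of the memory in the error by exactly one.

These statements have limits. The hard model grows with $B$, and each of its observations occupies order $B$ bits, so a fixed small or smooth model may need much less memory. The constants depend on $\Delta$ and $\varepsilon$ and have not been optimized. Our bounds need not match for $t\gg B^{\Delta+2}$. Finally, the algorithm uses signed weights, and we have not tested it numerically.

## Appendix A. Proofs

### A.1. Two preparatory lemmas

We use Marton's inequality [12] in the following form. Suppose that $U\in\{-1,1\}^n$ has relative entropy $D$, in nats, with respect to the uniform law. Then $U$ can be coupled with a uniform $V$ so that the expected Hamming distance is at most $\sqrt{nD/2}$.

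**Lemma 5.** *If $D\le n/2048$, then $\operatorname{Cov}(U)\succeq\Pi/4$ for an orthogonal projection $\Pi$ of corank less than $n/4$.*

*Proof.* The coupling gives $\mathbb E|U-V|^2\le n/16$. Let $\Pi'$ project onto the eigenspaces of $\operatorname{Cov}(U)$ with eigenvalues below $1/4$, and suppose that its rank $r$ is at least $n/4$. The triangle inequality for centered random vectors gives

$$\sqrt r=\{\operatorname{tr}\operatorname{Cov}(\Pi'V)\}^{1/2}\le\{\operatorname{tr}\operatorname{Cov}(\Pi'U)\}^{1/2}+\frac{\sqrt n}4<\frac{\sqrt r}2+\frac{\sqrt r}2,$$

a contradiction. Take $\Pi=I-\Pi'$. ∎

**Lemma 6.** *Let $n\ge n_0$ and $B\le n/2048$. Let $U_0,\dots,U_J\in\{-1,1\}^n$ be independent, each with density at most $3/2$ with respect to the uniform law. Put $S_j=\mathbf 1^\top U_j$. For $0\le j<J$, let $T_j\in\{0,1\}^B$ be a function of $(T_{j-1},U_j)$, where $T_{-1}$ is constant.*

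*Let $A_j$ be matrices that depend only on $S_{0:J}$. Assume that each satisfies $|A_jz|\ge a|z|$ on some subspace of codimension at most $n/4$, where $a>0$. Then, for all real functions $\psi_j$,*

$$\mathbb E\Big(\sum_{j=0}^{J-1}U_j^\top A_jU_{j+1}-\sum_{j=0}^J\psi_j(U_j,T_{0:J-1},S_{0:J})\Big)^2\ge\frac{Ja^2n}{128}.$$

*Proof.* Condition on $\mathcal H=(T_{0:J-1},S_{0:J})$. The event that $\mathcal H$ takes a given value has the form $\bigcap_j\{U_j\in E_j\}$. So the $U_j$ remain independent, and $U_j$ has its original law conditioned on $E_j$.

Let $\tilde U_j$ be the conditionally centered vectors and $C_j$ their conditional covariances. The variables $\tilde U_j^\top A_j\tilde U_{j+1}$ are conditionally orthogonal to each other and to every function of a single $U_i$. The conditional second moment in question is therefore at least

$$\sum_{j<J}\operatorname{tr}(A_j^\top C_jA_jC_{j+1}).\tag{A.1}$$

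The variable $T_{j-1}$ is independent of $U_j$. Given $T_{j-1}$, the possible sets $E_j$ partition the cube into at most $L=2^B(n+1)$ cells. Hence, with probability at least $3/4$, the realized cell has prior probability at least $1/(4L)$. In that case the conditional density of $U_j$ is at most $6L$. Its relative entropy is then at most $\log(6L)\le n/2048$, for $n\ge n_0$.

With probability at least $1/2$, Lemma 5 thus applies at both $j$ and $j+1$, with projections $\Pi_j$ and $\Pi_{j+1}$. The $j$th term of (A.1) is then at least $\|\Pi_jA_j\Pi_{j+1}\|_F^2/16$, where $\|\cdot\|_F$ is the Frobenius norm.

Consider the vectors $z$ in the given subspace for which $\Pi_{j+1}z=z$ and $\Pi_jA_jz=A_jz$. They form a space of dimension at least $n/4$, on which $|\Pi_jA_j\Pi_{j+1}z|\ge a|z|$. So the term is at least $a^2n/64$. Taking expectations and summing over $j$ proves the lemma. ∎

### A.2. Proof of Theorem 1

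Put $d=\Delta+1$. The standard identities for the Legendre symbol give

$$H\mathbf 1=0,\qquad\mathbf 1^\top H=0,\qquad H^\top H=nI-\mathbf 1\mathbf 1^\top.\tag{A.2}$$

Let

$$\nu_s=n+\tfrac12\mathbf 1^\top y_s,\qquad p_s=(\mathbf 1+\tfrac12y_s)/\nu_s,\qquad D_s=\operatorname{diag}(p_s).$$

Then $\nu_s\in[n/2,3n/2]$, and $p_s$ is a probability vector with entries in $[1/(3n),3/n]$. For $0\le a<b$, define

$$A_{a,b}=HD_{a+1}H\cdots D_{b-1}H,\qquad w_{a,b}=p_a^\top A_{a,b}\,p_b=\frac{y_a^\top A_{a,b}\,y_b}{4\nu_a\nu_b}.\tag{A.3}$$

The last equality uses (A.2). Set $w_{a,b}=0$ for $a<0$. With $m=b-a$, we have $\|A_{a,b}\|\le n^{m/2}(3/n)^{m-1}$. Since $|p_s|^2\le3/n$,

$$|w_{a,b}|\le(3/\sqrt n)^m.\tag{A.4}$$

**Step 1: expansion of the score.** For complex $\alpha$, let

$$z_s(\alpha)=\sum_{x_{0:s}}\prod_{i=0}^sp_i(x_i)\prod_{i=1}^s\{1+\alpha H(x_{i-1},x_i)\},\qquad z_{-1}=1.$$

Then $F_t=\alpha z_t'(\alpha)/z_t(\alpha)$ at $\alpha=1/2$. Expand the second product, and group its terms by the length $m$ of the final run of factors $\alpha H$. This gives

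$$z_s=z_{s-1}+\sum_{m=1}^s\alpha^mw_{s-m,s}\,z_{s-m-1}.$$

The ratios $r_s=z_s/z_{s-1}$ therefore satisfy

$$r_s=1+\sum_{m=1}^s\frac{\alpha^mw_{s-m,s}}{r_{s-m}\cdots r_{s-1}},\qquad r_0=1.\tag{A.5}$$

On the disc $|\alpha|\le\sqrt n/18$, induction and (A.4) give $|r_s-1|\le\sum_{m\ge1}(2/6)^m=1/2$. So $\log r_s$ is analytic there and has modulus at most $1$. Write $\log r_s=\sum_{m\ge1}b_{s,m}\alpha^m$. For $n\ge n_0$, Cauchy's estimate and differentiation yield

$$|b_{s,m}|\le(18/\sqrt n)^m,\qquad F_t=\sum_{s=1}^t\sum_{m\ge1}m2^{-m}b_{s,m}.\tag{A.6}$$

Compare coefficients in (A.5). By induction on $m$, the difference $b_{s,m}-w_{s-m,s}$ is a linear combination of products of at least two factors $w_{a,b}$. In each product, $s-m\le a<b\le s$ for every factor, and the lengths $b-a$ sum to $m$. The number of products and their coefficients are bounded in terms of $m$ alone. In particular, $b_{s,m}$ depends only on $y_{(s-m)\vee0:s}$.

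We can now write

$$F_t=F^{\rm loc}+d2^{-d}\sum_{s=d}^tw_{s-d,s}+F^{\rm rem},\tag{A.7}$$

where $F^{\rm loc}$ collects the terms of (A.6) with $m<d$, and

$$F^{\rm rem}=\sum_{s=1}^t\Big\{d2^{-d}(b_{s,d}-w_{s-d,s})+\sum_{m>d}m2^{-m}b_{s,m}\Big\}.$$

**Step 2: the remainder.** In this step we condition on $X_{0:t}$. The observations are then independent, with densities at most $3/2$ with respect to the uniform law.

Fix all observations except $y_a$, and apply Khintchine's inequality to $y_a$ in (A.3). For $m=b-a$ and finite $r\ge1$,

$$\|w_{a,b}\|_{L^r}\le C_r\,n^{-2}\cdot n^{m/2}(3/n)^{m-1}\sqrt n\le C_{r,m}\,n^{-(m+1)/2}.$$

Hölder's inequality and the description of $b_{s,m}$ in Step 1 give

$$\|b_{s,d}-w_{s-d,s}\|_{L^2}+\|b_{s,d+1}\|_{L^2}\le Cn^{-(d+2)/2}.$$

For a given $m$, terms whose indices $s$ differ by more than $m$ are independent. The standard deviation of their sum over $s$ is thus at most $\sqrt{(2m+1)t}$ times their largest $L^2$ norm. Use the last display for $m=d,d+1$ and (A.6) for $m\ge d+2$. Summing over $m$, we obtain

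$$\operatorname{Var}(F^{\rm rem}\mid X_{0:t})\le Ctn^{-(d+2)}.\tag{A.8}$$

**Step 3: the main term.** Condition on $X_{0:t}$, on $W$, and on all $y_s$ for which $d$ does not divide $s$. Put

$$J=\lfloor t/d\rfloor\ge t/(2d),\qquad U_j=y_{jd},\qquad T_j=m_{(j+1)d-1}.$$

At each of the times $jd,\dots,jd+\Delta$, the smoother sees $U_j$ and no other $U_i$. So $T_j$ is a function of $(T_{j-1},U_j)$, and $\hat F_t$ is a function of $(T_{J-1},U_J)$.

Each term of $F^{\rm loc}$ involves at most one $U_j$. The same holds for $w_{s-d,s}$ when $d$ does not divide $s$. The remaining terms of the middle sum in (A.7) are $U_j^\top A_jU_{j+1}$, where

$$A_j=\frac{d2^{-d}}{4\nu_{jd}\,\nu_{(j+1)d}}\,A_{jd,(j+1)d}.$$

Under our conditioning, this matrix depends only on the coordinate sums of $U_j$ and $U_{j+1}$.

In the product $A_{jd,(j+1)d}\,z$, require the argument of each of the $d$ factors $H$ to be orthogonal to $\mathbf 1$. This imposes $d\le n/4$ linear conditions on $z$. For such $z$, (A.2) gives

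$$|A_jz|\ge\frac{d2^{-d}}{9n^2}\,n^{d/2}(3n)^{1-d}|z|=c\,n^{-1-d/2}|z|.$$

Apply Lemma 6 and then average over the conditioning. This yields

$$\mathbb E\big(F_t-F^{\rm rem}+\mathbb E[F^{\rm rem}\mid X_{0:t}]-\hat F_t\big)^2\ge ctn^{-(d+1)}.$$

By (A.8) and the triangle inequality,

$$\|\hat F_t-F_t\|_{L^2}\ge\sqrt t\,n^{-(d+1)/2}\,(c-Cn^{-1/2}).$$

Since $d+1=\Delta+2$, the theorem follows for $n\ge n_0$. ∎

### A.3. Proof of Theorem 2

We first analyze a single run of Algorithm 1. The observations are fixed throughout.

**Proposition 7.** *For $M\ge M_0$ and $0\le\tau\le M$,*

$$\mathbb E\hat\zeta_\tau=\zeta_\tau,\qquad\mathbb E\,|\hat\zeta_\tau/\zeta_\tau-1|^2\le C(\tau+1)/N.$$

*Proof.* For the analysis only, divide $\sigma_j,\sigma_j',\lambda_j$ and $\hat\zeta_j$ by $\zeta_j$, and replace $Q_j$ by $Q_j\zeta_{j-1}/\zeta_j$. We keep the same symbols. This preserves all linear relations in the algorithm. By Lemma 9, the functions $Q_j$, $G_j$ and $K_{j,l}$ with $j<l$ are now bounded by $C$. Lemma 10 controls the rounding errors in this normalization. All test functions $\varphi$ below are deterministic, dual-valued and bounded by $C$.

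**Step 1: one compression.** In step $s$, say that time $j=s-k+1+i$ has *position* $i$. Define

$$e_0^s=\sigma_{s-k+1},\qquad e_i^s=\lambda_j+\sigma_j-\sigma_j'\quad(1\le i\le k).$$

The definition of $\lambda_j$ gives

$$\lambda_j=e_{i-1}^sK_j^*.\tag{A.9}$$

For $1\le i\le k$, put

$$V_i^s=\int|\lambda_j|^2d\mu+\|\sigma_j\|^2+M^{1-k}\Big\{1+\sum_{l=s-k+1}^{j-1}\big(\|\sigma_l\|^2+\|\sigma_l'\|^2\big)\Big\}.$$

Let $\mathcal F$ be the history just before position $i$ is treated. Given $\mathcal F$, the new pairs $(\xi^m,\omega^m)$ are independent and identically distributed. The mean of $\omega^m\varphi(\xi^m)$ is $\int\lambda_j\varphi\,d\mu$. One replicate has second moment at most $C\sum_{l<j}(\|\sigma_l\|^2+\|\sigma'_l\|^2)$, so $\mathbb E[|\omega^m|^2\mid\mathcal F]\le CV_i^s$.

Given the unrounded clouds, the rounding errors are centered and independent across atoms. Lemma 10 therefore gives

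$$\mathbb E[e_i^s\varphi\mid\mathcal F]=0,\qquad\mathbb E[|e_i^s\varphi|^2\mid\mathcal F]\le\frac{CV_i^s}M,\qquad\mathbb E[\|\sigma_j'\|^2\mid\mathcal F]\le CV_i^s.\tag{A.10}$$

Define

$$P_i=\max_{0\le s<\tau}\mathbb EV_i^s,\qquad P_{k+1}=0,\qquad P=\max_{1\le i\le k}M^{i-1}P_i,$$

with all these numbers equal to zero if $\tau=0$. They are finite, because the weights are deterministically bounded over finitely many steps. We shall show that $P\le C$.

**Step 2: the correction layers.** The input layer at position $i$ is the previous step's output at position $i+1$, multiplied by $G_s$ if $i=k-1$. Its expected squared norm is at most $CP_{i+1}$ for $i\ge1$. For $i=0$ it is at most $C(1+P_1)$, where the $1$ accounts for the initial cloud.

For $i\ge2$, (A.9) and (A.10) give $\mathbb E|\lambda_j(z)|^2\le CP_{i-1}/M$ for every $z$. Hence

$$P_i\le C\big\{P_{i-1}/M+P_{i+1}+M^{1-k}(1+P_1+P/M)\big\}\qquad(2\le i\le k).$$

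Multiply by $M^{i-1}$ and use $M^{i-1}P_{i+1}\le P/M$. Iterating over $i=2,\dots,k$ gives

$$P\le C(1+P_1+P/M).\tag{A.11}$$

**Step 3: the oldest layer.** Let $\sigma_j^s$ denote the layers of step $s$ after line 1. For $l\ge s-k+1$, set

$$\Gamma_l^s=\sum_{j=s-k+1}^{l\wedge s}\sigma_j^sK_{j,l}.$$

For $l\ge s-k+2$, the definitions give

$$\Gamma_l^s-\Gamma_l^{s+1}=\begin{cases}e^s_{l-s+k-1},&l\le s,\\ (G_{s+1}\cdot e_k^s)K_{s+1,l},&l\ge s+1,\end{cases}\tag{A.12}$$

where $G\cdot e$ is the measure with density $G$ with respect to $e$. By (A.10), $\Gamma_l^s\varphi$ is a martingale in $s$ for $0\le s\le l+k-1$. Its initial value is bounded by $C$.

The oldest layer in step $s$ is $e_0^s=\Gamma^s_{s-k+1}$. At most $k-1$ of the increments leading to it fall under the first case of (A.12), and each has second moment at most $CP/M$. There are at most $M$ other increments, each with second moment at most $CP_k/M\le CP/N$. Since $N\ge M^2$,

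$$\mathbb E|e_0^s\varphi|^2\le C(1+P/M).$$

Use this in (A.9) with $i=1$. The other terms of $V_1^s$ have total expectation at most $C\{P_2+M^{1-k}(1+P)\}$. Thus $P_1\le C(1+P/M)$. By (A.11), $P\le C(1+P/M)$, and so $P\le C$ for $M\ge M_0$.

**Step 4: the output.** We have $\Gamma_\tau^0\mathbf 1=1$. All $\tau$ increments leading to $\Gamma_\tau^\tau\mathbf 1$ fall under the second case of (A.12). Hence $\Gamma^\tau_\tau\mathbf 1$ has mean $1$ and variance at most $C\tau P_k/M\le C\tau/N$.

Line 2 estimates $\Gamma^\tau_\tau\mathbf 1$ without conditional bias. All layers have bounded expected squared norm, so this adds variance at most $C/N$. ∎

We now prove the theorem.

**Error of one block.** Fix a block with $p\ell\le t$. Its runs have processed the window from $a_p$ to $b=t\wedge b_p$, whose length $n_p$ satisfies $n_p\le3\ell\le M$. Let $F$ be the exact smoothed expectation targeted by these runs. Then $|F|\le2\ell$.

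For one run, write $\hat\zeta/\zeta=D+\iota D'$. By Proposition 7,

$$\mathbb ED'=0,\qquad\mathbb E(D-1)^2+\mathbb E(D')^2\le Cn_p/N.$$

Call the run *good* if $D\ge1/2$ and $|D'|\le1/4$. A run is bad with probability $\pi\le Cn_p/N$. By (3.1), a good run has $\rho_i=F+D'/D$, which lies within $1/2$ of $F$.

Let $\rho$ be the block estimate before its final rounding, and write

$$\rho-F=\frac{D'}{D}\,1_{\rm good}+\Xi,$$

where the first term refers to run 1. If all three runs are good, then $\Xi=0$. If exactly one is bad, then $|\bar\rho-F|\le1/2$, and so $|\Xi|\le2$. In all cases $|\Xi|\le4\ell+2$. Since $\ell^3\le CN$,

$$\mathbb E|\Xi|+\mathbb E\Xi^2\le C(\pi+\ell^2\pi^2)\le Cn_p/N.$$

The first term has second moment at most $4\mathbb E(D')^2$. Its mean equals $\mathbb E[D'(D^{-1}1_{\rm good}-1)]$, and

$$|D^{-1}1_{\rm good}-1|\le2|D-1|+1_{\rm bad}.$$

The Cauchy–Schwarz inequality bounds this mean by $Cn_p/N$ in modulus. Therefore

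$$|\mathbb E\rho-F|+\mathbb E(\rho-F)^2\le Cn_p/N.\tag{A.13}$$

**Summation over blocks.** Compare the smoothing law of the window with the marginal of $\phi_{0:t|t}$ on the same window. They coincide if $t=0$, and otherwise both have the form (B.1). They share the left boundary measure if $a_p=0$, and the right one if $b=t$. A boundary at which they differ is at distance at least $\ell-1$ from the arguments of every retained term.

By Lemma 8, $F$ differs from the block's true contribution to $F_t$ by at most $C\ell(1-\varepsilon^2)^{\ell-1}\le C/N$. The final rounding adds at most $1/N$. So (A.13) also holds for the error of the block estimate relative to its true contribution.

Different blocks use independent randomness, and $\sum_pn_p\le3(t+1)$. The total variance and the modulus of the total bias are thus each at most $Ct/N$. This proves the error bound.

**Memory and cost.** A rounded vector $[z]$ is $\eta$ times an integer vector whose $\ell^1$ norm is at most $M|z|_M/\eta+M\le2M$. A unary code with sign and stop bits stores that integer vector in $4M$ bits. The integer $\theta$ takes $O(\log M)$ bits.

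Treating one layer multiplies one plus the largest weight modulus by at most $CM$, and line 1 multiplies it by at most $C$. A run treats at most $kM$ layers. Hence $2^{-M^2}\le\eta\le2^{M^2}$ for $M\ge M_0$, and $\eta$ also takes $O(\log M)$ bits.

There are at most $9k^2$ stored clouds, so together they occupy at most $CM$ bits. The accumulator is a multiple of $1/N$ with modulus at most $C(t+1)$, and takes at most $C\log\{N(t+1)\}$ bits.

Each step computes $O(N)$ replicates, which can be averaged sequentially. Rounding costs $O(M^2)\le O(N)$ operations, even with exhaustive search for $\theta$ and $\eta$. The bounds on operations and workspace follow. ∎

### A.4. Proof of Theorem 4

When $q\equiv1$, the smoothing law is the product of the vectors $p_s$ from Section A.2. Hence

$$F_t=\sum_{s=1}^tp_{s-1}^\top y_s=\sum_{s=1}^t\Big(\frac{\mathbf 1^\top y_s}{\nu_{s-1}}+\frac{y_{s-1}^\top y_s}{2\nu_{s-1}}\Big).$$

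Condition on $X_{0:t}$ and $W$. Apply Lemma 6 with $J=t$, $U_j=y_j$, $T_j=m_j$, $A_j=I/(2\nu_j)$ and $a=1/(3n)$. The first summands depend only on $S_{0:J}$, and $\hat F_t$ depends only on $(T_{J-1},U_J)$. Both can be absorbed into the functions $\psi_j$. The resulting bound is $ta^2n/128=t/(1152n)$. ∎

## Appendix B. Technical results

Assumption 1 is in force. The first lemma is the usual forgetting property. For $a<b$ and nonzero finite positive measures $\alpha,\beta$, consider the probability measure

$$\pi_{\alpha,\beta}(dx_{a:b})\propto\alpha(dx_a)\prod_{s=a+1}^{b-1}\{q(x_{s-1},x_s)g_s(x_s)\mu(dx_s)\}\;q(x_{b-1},x_b)\,\beta(dx_b).\tag{B.1}$$

For $b\le t$, the marginal of $\phi_{0:t|t}$ on $x_{a:b}$ has this form.

**Lemma 8.** *Let $a\le s\le b$. In total variation, changing $\alpha$ changes the law of $X_{s:b}$ by at most $(1-\varepsilon^2)^{s-a}$. Changing $\beta$ changes the law of $X_{a:s}$ by at most $(1-\varepsilon^2)^{b-s}$.*

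*Proof.* The law (B.1) is Markov. Its transition kernels are proportional to $q(x,x')\beta_s(dx')$, for probability measures $\beta_s$ that do not depend on $\alpha$. Each kernel dominates $\varepsilon^2\beta_s$, so the first claim follows by coupling. The second follows by reversing time. ∎

**Lemma 9.** *For all integers $j<l$ and all $x,x'$,*

$$|\zeta_{j-1}/\zeta_j|\le C,\qquad|K_{j,l}(x,x')\,\zeta_j/\zeta_l|\le C.$$

*Moreover, $Z_j\ge\varepsilon^{2j+2}$ for $j\ge0$.*

*Proof.* Assumption 1 gives $Z_0\ge\varepsilon^2$ and $Z_j/Z_{j-1}\ge\varepsilon^2$, which proves the last claim.

Put $f_s=u_s(x_{s-1},x_s)+v_s(x_s)$. For $0\le j<l$, we can write

$$K_{j,l}(x,x')=\kappa(x,x')\,g_l(x')\,\{1+\iota m(x,x')\}.$$

Here $\kappa$ is the integral of $\prod_{s=j+1}^lq(x_{s-1},x_s)\prod_{s=j+1}^{l-1}g_s(x_s)$ over the interior states, with $x_j=x$ and $x_l=x'$. The number $m(x,x')$ is the expectation of $f_{j+1}+\dots+f_l$ under $\pi_{\delta_x,\delta_{x'}}$.

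Any two values of $\kappa$ differ by a factor of at most $\varepsilon^{-4}$. Hence $Z_l/Z_j\ge\varepsilon^5\kappa(x,x')$, and $\kappa g_lZ_j/Z_l\le\varepsilon^{-6}$. Since

$$K_{j,l}\,\frac{\zeta_j}{\zeta_l}=\kappa g_l\,\frac{Z_j}{Z_l}\,\{1+\iota(m-F_l+F_j)\},$$

it remains to bound $m-F_l+F_j$. We have

$$F_l-F_j=(\phi_{0:l|l}h_j-\phi_{0:j|j}h_j)+\phi_{0:l|l}(f_{j+1}+\dots+f_l).$$

Apply Lemma 8 term by term and sum the geometric series. The first difference is bounded by $C$, and the last term is within $C$ of $m(x,x')$. This proves the kernel bound for $j\ge0$.

The case $l=j+1$ also gives $|F_{j+1}-F_j|\le C$. Together with $|F_0|\le1$ and the lower bounds on the likelihood ratios, this bounds $\zeta_{j-1}/\zeta_j$.

For $j<l<0$, the normalized kernel equals $1$. For $j<0\le l$, it is the bounded function $\chi G_0/\zeta_0$ propagated by the normalized $K_{0,l}$, and so it is bounded as well. ∎

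**Lemma 10.** *Let $M\ge M_0$ and $j\le M$. The coordinates of the rounded vector $\hat\omega$ in (3.2) are independent, $\mathbb E\hat\omega=\omega$, and for every $m$,*

$$\mathbb E\Big|\frac{\hat\omega^m-\omega^m}{\zeta_j}\Big|^2\le C\Big(\frac1M\sum_{i=1}^M\Big|\frac{\omega^i}{\zeta_j}\Big|^2+\frac1{N^2}\Big).$$

*Proof.* Independence and unbiasedness hold by construction. Write $\zeta_j=Z(1+\iota F)$, so that $Z\ge\varepsilon^{2M+2}$ and $|F|\le2M+1$. Put $A=|a|_M$, $A'=|b-Fa|_M$ and $\eta_0=2^{-M^2}$. The average on the right-hand side equals $\{A^2+(A')^2\}/Z^2$.

The integer nearest to $F$ is a candidate for $\theta$. Therefore

$$|b-\theta a|_M\le A'+A,\qquad|\theta-F|\,A\le|b-\theta a|_M+A'\le2A'+A.$$

Let $\delta$ and $\delta'$ be the errors in the $m$th coordinates of $[a]$ and $[b-\theta a]$. Unbiased rounding with step $\eta$ has variance at most $\eta^2/4$, so

$$\mathbb E\delta^2\le A^2+\eta_0^2,\qquad\mathbb E(\delta')^2\le(A+A')^2+\eta_0^2.$$

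Finally,

$$\frac{\hat\omega^m-\omega^m}{\zeta_j}=Z^{-1}\big[\delta+\iota\{\delta'+(\theta-F)\delta\}\big].$$

Its second moment is at most $CZ^{-2}\{A^2+(A')^2+M^2\eta_0^2\}$. The claim follows because $M\eta_0/Z\le1/N$ for $M\ge M_0$. ∎

## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[2] H.-D. Dau and N. Chopin. On backward smoothing algorithms. *Ann. Statist.* 51, 2023. arXiv:2207.00976.

[3] P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM M2AN* 44, 2010.

[4] R. Dwivedi and L. Mackey. Kernel thinning. *J. Mach. Learn. Res.* 25, 2024.

[5] P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[6] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

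[7] P. E. Jacob, L. M. Murray and S. Rubenthaler. Path storage in the particle filter. *Stat. Comput.* 25, 2015.

[8] G. Kitagawa and S. Sato. Monte Carlo smoothing and self-organising state-space model. In *Sequential Monte Carlo Methods in Practice*. Springer, 2001.

[9] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[10] S. Lacoste-Julien, F. Lindsten and F. Bach. Sequential kernel herding: Frank–Wolfe optimization for particle filtering. *AISTATS*, 2015.

[11] M. T. Lin, J. L. Zhang, Q. Cheng and R. Chen. Independent particle filters. *J. Amer. Statist. Assoc.* 100, 2005.

[12] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[13] A. Mastrototaro, J. Olsson and J. Alenlöv. Fast and numerically stable particle-based online additive smoothing: the AdaSmooth algorithm. *J. Amer. Statist. Assoc.* 119, 2024. arXiv:2108.00432.

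[14] J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli* 23, 2017. arXiv:1412.7550.

[15] J. Olsson, O. Cappé, R. Douc and E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli* 14, 2008.

[16] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.

[17] F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

[18] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
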